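# Euler Is the Only Explicit Runge–Kutta Method That Can Beat the Essential Convergence Rate of the Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The essential convergence rate of a continuous-time optimization model is the rate that survives time-rescaling when every step of the discretization is linearly stable. Convergence does not require stable steps, and the Euler method is known to beat the essential rate of the gradient flow by taking unstable ones. We ask which other numerical methods can do so, and prove that no other explicit Runge–Kutta method can. For each such method and any $N$ positive step sizes, the worst-case error on smooth convex functions is $\Omega(1/N)$. No assumption is made on the order, the nodes, or the signs of the coefficients.

## 1 Introduction

Ordinary differential equations (ODEs) are a standard tool for designing optimization methods. The basic example is the gradient flow $\dot x=-\nabla f(x)$, whose error on convex functions is $O(1/t)$. Such a rate means little by itself, because a change of time $t=\alpha(\tau)$ turns it into $O(1/\alpha(\tau))$.

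Ushiyama, Sato and Matsuo [1] removed this ambiguity by choosing the time scale in which the Jacobian has worst-case asymptotic spectral radius one. They call the resulting rate the *essential convergence rate*. For the gradient flow on $L$-smooth convex functions it is $O(L/t)$. They justify the definition by showing that, if each step lies in the bounded stability domain of a fixed numerical method, then $k$ steps cover only $O(k)$ units of this time.

The stability hypothesis cannot simply be dropped. The Euler method, that is, gradient descent, attains $O(N^{-\log_2(1+\sqrt2)})$ with the silver step sizes of Altschuler and Parrilo [2]. It attains $O(k^{-1.119})$ at every $k$ with a single infinite schedule [3]. Both schedules contain arbitrarily long steps. This leads to the following question.

> *For which numerical methods can a choice of the time grid beat the essential convergence rate?*

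One might expect methods of higher order, or with larger stability domains, to do at least as well as the Euler method. On quadratic functions, every explicit Runge–Kutta method can indeed be accelerated (Section 5.1). We show that on smooth convex functions the Euler method is the only one. For any other explicit Runge–Kutta method, a large average step size makes the last iterate worse than the initial point for some objective.

**Comparison with earlier work.** The theorem in [1] covers general dynamics and has an explicit constant. It assumes stable steps and a monotone $\dot\alpha$, and it bounds the elapsed time along a subsequence. Our result is specific to the gradient flow. It needs neither assumption, holds for every $N$, and bounds the error itself.

Lower bounds for gradient descent with arbitrary predetermined steps were obtained in [4, 5, 6], and the silver rate is now known to be sharp [7]. These results cover compositions of Euler steps. For a general tableau they leave only the oracle bound $\Omega(N^{-2})$, which we improve to $\Omega(N^{-1})$. From [4, 5, 6] we take the idea of opening a new coordinate at selected long steps. The new work lies in controlling the internal stages of an arbitrary method.

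**Organization.** Section 2 fixes the setting. Section 3 states and proves the main theorem. Section 4 applies it to specific methods, Section 5 discusses its scope, and Section 6 concludes.

## 2 Preliminary

### 2.1 Explicit Runge–Kutta methods

Step $k$ of an $s$-stage explicit Runge–Kutta method for the gradient flow is

$$
X_i=x_{k-1}-h_k\sum_{j<i}a_{ij}\nabla f(X_j)\quad(1\le i\le s),\qquad x_k=x_{k-1}-h_k\sum_{i}b_i\nabla f(X_i). \tag{1}
$$

We always assume consistency, $\sum_i b_i=1$. The *nodes* are $c_i=\sum_j a_{ij}$. The $X_i$ are the *stage points*, and the *points* of step $k$ are its stage points and $x_k$.

Two stages with equal rows $(a_{ij})_j$ can be merged. A stage $j$ with $b_j=0$ and $a_{ij}=0$ for all $i$ can be deleted. Neither operation changes the iterates, and the method is *reduced* if neither applies (cf. [8, Section IV.12]). The only reduced method with $s=1$ is the Euler method.

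### 2.2 Problem setting and notations

An *instance* is an $L$-smooth convex function $f$ on some $\mathbb R^d$, with minimum $f^\star$, together with a point $x_0$ within distance $R$ of a minimizer. The step sizes $h_1,\dots,h_N>0$ may depend on $L$, $R$ and $N$, but not on the instance. We write $t_k=h_1+\dots+h_k$. A time-rescaling $\alpha$ with a grid $(\tau_k)$ enters through $t_k=\alpha(\tau_k)$.

A *constant* depends only on the tableau, and $C$ denotes a large constant that may change from line to line. We put
$$B=\max\Big\{\sum_i|b_i|,\ \max_i\sum_j|a_{ij}|\Big\}\ge1 .$$
The one-sided Huber function $\chi_v$ is defined by $\chi_v(0)=0$ and $\chi_v'(u)=\min\{u_+,v\}$.

The *force* on a coordinate $y$ is $-\partial_y f$. Assign the time $t_{n-1}+c_ih_n$ to stage $i$ of step $n$, and the time $t_n$ to $x_n$. If the force stays within $e$ of a number $v$ from $x_k$ onward, then a point $P$ of step $n>k$ with time $t$ satisfies

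$$
|y(P)-y(x_k)-v(t-t_k)|\le Be\,(t_n-t_k). \tag{2}
$$

Only the forces at stage points computed before $P$ enter (2). By induction, it therefore suffices to know the force in the region to which (2) confines the points.

## 3 Essential convergence rate as a lower bound

A simple computation explains what is special about the Euler method. Let $f'(y)=-v+y_+$, so that $y$ drifts at speed $v$ toward a wall at $0$, and take a long step $h$ from $y=0$. The Euler method moves by $vh$. The midpoint rule samples the gradient inside the wall and moves by $vh-vh^2/2$.

A displacement of order $vh^2$ can feed a new drift of speed $vh^2/\Delta$ for a time $\Delta$. This suggests that steps of length $h$ must be about $h^2$ apart to avoid blow-up. They would then contribute little to the elapsed time. The following theorem confirms this conclusion for every tableau.

**Theorem 1.** *Fix a reduced explicit Runge–Kutta method with $s\ge2$. There is a constant $C$ such that the following hold for all $L,R>0$, $N\ge1$ and $h_1,\dots,h_N>0$.*

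*(a) If $Lt_N\ge CN$, then some instance satisfies*
$$f(x_N)-f^\star\ge C^{-1}LR^2\sqrt{Lt_N/N}.$$

*(b) Some instance satisfies*
$$\min_{0\le k\le N}f(x_k)-f^\star\ge \frac{LR^2}{CN}.$$

Part (a) limits time-rescaling. If the worst-case error merely stays bounded along an infinite grid, then $\alpha(\tau_k)=O(k/L)$. Part (b) says that the order of the essential rate cannot be improved.

Three obstacles separate the midpoint computation from a proof.

- Stage points of earlier steps may already occupy the place where the wall should stand.
- Contributions of different stages may cancel.
- A negative weight may throw the iterate up the wall, from where it slides back before the next long step arrives.

They are treated in Lemmas 4, 2 and 5, respectively.

### 3.1 Three properties of reduced methods

Call a family of real numbers *generic* if it is linearly independent over the field generated by the $a_{ij}$ and $b_i$. This field is countable, so a finite generic family can be extended by a number from any open interval. Separating the stages and then interpolating a vector field is a classical device from the theory of B-stability [9]. Put $c_+=\max\{1,c_1,\dots,c_s\}$.

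**Lemma 2.** *Let the method be reduced with $s\ge2$.*

*(a) There are distinct numbers $\gamma_1=0,\gamma_2,\dots,\gamma_s$ and an index $i_*\ge2$ with the following properties, where $Y_i=-\sum_j a_{ij}\gamma_j$.*

1. *If $Y_i=Y_j$, then rows $i$ and $j$ agree outside the first column.*
2. *The $\gamma_i$ are ordered as the pairs $(Y_i,c_i)$ are ordered lexicographically.*
3. *The number $\gamma_{i_*}$ is the largest or the smallest, no stage depends on stage $i_*$, and $b_{i_*}\ne0$.*

*(b) Let $\vartheta\in(0,c_+)$ not be a node, and let $\eta,G>0$. There are $\ell>0$ and a nondecreasing function $\sigma$ on $\mathbb R\setminus\{0\}$, Lipschitz on each half-line, with $\sigma=0$ on $[-4\ell,0)$ and $|\sigma-1|\le\eta$ on $(0,G]$. The unit step for $\dot y=-\sigma(y)$ from $\vartheta$ has no stage point at $0$, and it ends below $-4\ell$ or above $G$.*

*(c) There is a smooth compactly supported $F$ such that the unit step for $\dot u=F(u)$ from $0$ ends at a zero of $F$ that differs from all its stage points.*

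*Proof.* (a) Call $\gamma$ a pattern if $\gamma_1=0$, the family $\gamma_2,\dots,\gamma_s$ is generic, and property 2 holds. Genericity gives property 1. Since the rows are distinct, it also makes the pairs $(Y_i,c_i)$ distinct. As $Y_i$ depends only on earlier entries, patterns can be built entry by entry, and any initial segment can be completed.

Among all patterns, choose one whose largest or smallest entry has the greatest possible index $i_*$. Then $i_*\ge2$. Suppose some stage depends on $i_*$, and let $j$ be the first. Keep the first $j-1$ entries, but move $\gamma_{i_*}$ far outward, generically. This leaves $Y_1,\dots,Y_{j-1}$ unchanged and puts $Y_j$ outside their range. Any completion has an extreme entry of index at least $j>i_*$, a contradiction. So no stage depends on $i_*$, and $b_{i_*}\neq0$ because the method is reduced.

(b) We may decrease $\eta$ and increase $G$. Define a set $I$ recursively: $i\in I$ if $c_i<\vartheta$ and stage $i$ depends only on stages in $I$. For $i\in I$, successively choose generic $g_i\in(1-\eta,1+\eta)$, ordered as the numbers
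$$Z_i=\vartheta-\sum_{j\in I}a_{ij}g_j.$$
For $i\in I$ these numbers are distinct and lie in $(0,G)$. If $I$ contains every stage, then $\vartheta<c_+=1$, and the step with values $g_i$ ends near $\vartheta-1<0$.

Otherwise, for $i\notin I$ put $\hat Z_i=-\sum_{j\notin I}a_{ij}\hat g_j$. Successively choose generic $\hat g_i$ with the lexicographic order and sign of the pairs $(\hat Z_i,Z_i)$. These pairs are distinct. If $\hat Z_i=0$, then stage $i$ depends only on $I$, so $c_i>\vartheta$ and $Z_i<0$.

Set $g_i=W\hat g_i$ for $i\notin I$, with $W$ large. The corresponding stage points $Z_i+W\hat Z_i$ are negative or exceed $G$, and all stage points are ordered as the $g_i$. No stage depends on the last stage outside $I$, so its weight is nonzero. By genericity, the end point tends to $\pm\infty$ with $W$.

In both cases, interpolate the values $g_i$ at the stage points and take $\ell$ small.

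(c) For generic $g_1,\dots,g_s$, the numbers $\sum_j a_{ij}g_j$ and $\sum_j b_jg_j$ are distinct, since the rows are distinct and $b_s\neq0$. Interpolate the values $g_i$ at the former and $0$ at the latter. ∎

### 3.2 Keeping a displacement

By scaling, take $L=8$ and $R=1$. We always start from $x_0=e_1$, so every new coordinate starts at $0$. A *term* is a nonnegative convex $2$-smooth function of some coordinates that vanishes at the origin. A sum of terms is *admissible* if no coordinate occurs in more than four of them. An admissible function is an instance with $f^\star=0$.

Fix the constants

$$
\kappa=\tfrac14\min\big(\{1\}\cup\{|c_i|:c_i\ne0\}\big),\qquad \nu=\frac{\kappa}{4B},\qquad \Lambda_0=\frac{6B}{\nu},
$$
$$
A=200B^2(\Lambda_0+1)^2,\qquad \Lambda=(\Lambda_0+1)A .
$$

Let $H$ exceed a sufficiently large constant. Steps of length at least $H$ are *long*.

Consider a tuple $(j,k,\theta,D)$ with $0\le j\le k\le N$, $D>0$ and $\theta\ge\max\{t_k-t_j,\Lambda H\}$.

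- Its *target* $l$ is the first long step with $t_l>t_k+\Lambda_0(t_k-t_j)$. If there is none, $l=N+1$.
- An index $n$ is *covered* if $k\le n<l$ and $t_n\le t_k+\Lambda\theta$.
- A *load* on a coordinate $\xi$, with threshold $\xi_0\ge0$, is an admissible function $g$ of $\xi$ and new coordinates, with $\xi$ in at most one term. It must satisfy $|\partial_\xi g|\le D/(2B\Lambda\theta)$ everywhere, and vanish where $\xi\le\xi_0$ and the new coordinates are zero.

**Definition 1.** The tuple is a *reserve* if there is a threshold $\xi_0\ge 0$ with the following property. For every load $g$ there is an admissible $f_0$, free of the new coordinates and with $\xi$ in at most three terms, such that the run on $f_0+g$ satisfies:

- (R1) $\xi\le\xi_0$ at the stage points of steps $1,\dots,j$.
- (R2) $\xi\ge\xi_0+D$ at $x_k$ and at the points of all covered steps $n>k$. This remains true if $g$ is replaced by any load that leaves the first $k$ steps unchanged.

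Thus a reserve is a displacement of size $D$ that persists while a weak force acts on it. By (2), the tuple $(0,0,\Lambda H,1/2)$ is a reserve, with $f_0=0$, $\xi_0=0$ and $\xi$ the first coordinate.

**Lemma 3.** *Let $(j,k,\theta,D)$ be a reserve with target $l$. If $l-1$ is not covered, there is a reserve $(j,k',A\theta,D')$ with the same target and $D'\ge D/C$.*

*Proof.* Put
$$\theta'=A\theta,\qquad v=\frac{D}{2B\Lambda\theta},\qquad w=\frac{v}{20B},\qquad D'=\frac{w\theta'}{100}.$$
Let $k'$ be the last index with $t_{k'}\le t_j+\theta'$. The target is unchanged, because $t_{k'}+\Lambda_0\theta'\le t_k+\Lambda\theta<t_{l-1}$.

Let $g$ be a load for the new tuple, on a coordinate $z$ with threshold $0$. Apply the old reserve to the load

$$
\chi_v(\xi-y-\xi_0)+\omega(y-z)+g,\qquad \omega(0)=0,\quad \omega'(u)=w\min\Big\{\frac{u_+}{v\theta'},1\Big\}.
$$

Then $z=0$ during the first $j$ steps, which is (R1).

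Up to step $k'$ we have $|y|\le Bv\theta'\le D/2$. So the first term exerts exactly the force $v$ on $y$ in steps $k+1,\dots,k'$. By (2), for $n\le k'$ with $t_n\ge t_k+\theta'/2$,
$$(y-z)(x_n)\ge v(t_n-t_k)-Bv\theta-3Bw\theta'\ge v\theta'/4.$$
Hence $\omega'\ge w/4$ at the start of steps of total length at least $\theta'/4$, all ending by $t_{k'}$.

Within any step $n$, the argument $y-z$ differs from its initial value by at most $2Bvh_n$. Therefore

$$
z(x_n)-z(x_{n-1})\ge h_n\,\omega'\big((y-z)(x_{n-1})\big)-\frac{2B^2wh_n^2}{\theta'}-\frac{D'h_n}{2\Lambda\theta'} .
$$

Sum from $j+1$ to an index covered by the new tuple. Among these steps, those ending after $t_k+\Lambda_0\theta$ are shorter than $H\le\theta/\Lambda$. Hence
$$\sum h_n^2\le(\Lambda_0+1)^2\theta^2+2\theta\theta'\le3\theta'^2/A.$$
At stage points we lose at most a further $2BwH$. At all points required by (R2) we obtain
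$$z\ge w\theta'\Big(\frac1{16}-\frac{6B^2}{A}-\frac1{100}-\frac{2B}{A}\Big)\ge D'.$$
The same estimate holds for any load that leaves the first $k'$ steps unchanged. ∎

### 3.3 Singling out one step

**Definition 2.** A *trigger of strength $v>0$ for step $l$* is an admissible function with a coordinate $y$, initially zero, such that:

- The force on $y$ equals $v$ at $x_{l-1}$ and is at most $3v$ in modulus everywhere.
- We have $|y|\le\kappa vh_l$ at all points of the first $l-1$ steps.
- The coordinate $y$ occurs in one term, and possibly in a second term $\psi_0(y)$ that is affine on each half-line $\pm y\ge\kappa vh_l$.

**Lemma 4.** *Let $(j,k,\theta,D)$ be a reserve with target $l\le N$. If $l-1$ is covered, there is a trigger for step $l$ of strength $v\ge C^{-1}(H/\theta)^{C}D/h_l$.*

*Proof.* Put $h=h_l$ and $M=2+(\Lambda+1)\theta/h\le C\theta/H$. If $t_{l-1}-t_j\le2\nu h$, the load $\chi_v(\xi-y-\xi_0)$ with $v=D/(2B\Lambda\theta)$ gives a trigger, by (2). Otherwise the definition of the target gives

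$$
t_{l-1}-t_j\ge\nu(t_l-t_j)\ge6B(t_k-t_j). \tag{3}
$$

Call a step $n$ with $j<n<l$ *recent* if $t_{l-1}-t_{n-1}\le\nu h$. By (3), recent steps have $n>k$. Call it *critical* if $n>k$, it is not recent, and $t_{l-1}-t_{n-1}\le2Bh_n$. Critical steps have $h_n\ge h/C$, so there are at most $CM$ of them.

We construct auxiliary variables that distinguish $x_{l-1}$ from the stage points of all steps that are not recent.

*Step 1: the variables.* Each variable $u$ has a level $m(u)\in\{1,\dots,J\}$ and a velocity $F_u$ that depends only on lower levels. Let $F$ be as in Lemma 2(c).

- Level 1 contains a *clock* with velocity $1$. For each critical $n$ it also contains a variable belonging to $n$, with velocity $(h/h_n)F(0)$.
- Each variable $u$ of level less than $J$ belonging to $n$ has one child for each $o\in\eta_0\mathbb Z\cap[-C_1M,C_1M]$. The child lies on the next level, belongs to $n$, and has velocity $(h/h_n)F(u-o)$.

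Here $C_1=B(3+\max_u\sup|F_u|)$ is bounded by a constant, and the constants $J$ and $\eta_0$ are chosen in Step 3. There are at most $M^C$ variables.

*Step 2: a convex realization.* Put $u_0=(\xi-\xi_0)/D$. Let $\varphi$ be smooth, with values in $[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $Q_u(0)=0$, and let $Q_u'$ be the identity clipped at $\pm(1+\sup|F_u|)$. Represent $u$ by the new coordinate $D\varepsilon^{2m(u)}u$, and set

$$
g=\frac{D^2}{h}\Big[\varepsilon\chi_1(u_0)+\sum_u\varepsilon^{4m(u)}\Big(\frac{\varepsilon u^2}{2}+\frac1\varepsilon Q_u\big(\varepsilon u-\varphi(u_0)F_u\big)\Big)\Big]. \tag{4}
$$

We take $\varepsilon=M^{-C_2}$, where the constant $C_2$ is chosen last.

Each $Q_u$ is convex with bounded slope. So negative curvature can come only from second derivatives of $\varphi F_u$, which involve only lower levels. In the actual coordinates it totals at most $M^C\varepsilon^3/h$. The quadratic parts supply curvature $\varepsilon/h$ in every new coordinate, and also in $\xi$ wherever $\varphi$ is not constant. Hence $g$ is convex.

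Moreover, $g$ is $(M^C\varepsilon/h)$-smooth and $|\partial_\xi g|\le2\varepsilon D/h$. So $g$ is a single term and a load. Take the corresponding $f_0$.

With time measured in units of $h$, the gradient field in the new variables is

$$
\dot u=\varphi(u_0)F_u+O(M^C\varepsilon) \tag{5}
$$

as long as they lie in $[-C_1M,C_1M]$. By (2) they do so up to $x_{l-1}$. Also, $\varphi=0$ in steps $1,\dots,j$, and $\varphi=1$ from $x_k$ to $x_{l-1}$.

*Step 3: separation.* Let $\mathbf u$ be the vector of all these variables, and let $\mathbf p=\mathbf u(x_{l-1})$. We claim that $\|\mathbf u-\mathbf p\|\ge r$, for a constant $r>0$, at every stage point of a step $j<n<l$ that is not recent.

If $n$ is not critical, we use the clock. Up to $O(M^C\varepsilon)$, the difference of its values is at least

- $(t_{l-1}-t_j-3B(t_k-t_j))/h$ if $n\le k$;
- $(t_{l-1}-t_{n-1}-Bh_n)/h$ if $n>k$.

Both numbers are at least $\nu/2$, the first by (3).

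Now let $n$ be critical. Run the method on $\dot U=F(U)$ from $0$ with steps $1,h_{n+1}/h_n,\dots,h_{l-1}/h_n$. After the first step, $U$ rests at a zero of $F$. Its final value is therefore a constant distance from the stage values of that first step.

Choose a chain of variables $u^1,\dots,u^J$ belonging to $n$, in which $u^{m+1}$ is a child of $u^m$ with $|o-u^m(x_{n-1})|\le\eta_0$. This chain performs a Picard iteration for $U$. For points $P$ of steps $n,\dots,l-1$, put
$$e_m(P)=|u^m(P)-u^m(x_{n-1})-U(P)|.$$
Then $e_1\le C$, and by (5),

$$
e_{m+1}(P)\le O(M^C\varepsilon)+\sum_{P'\text{ before }P}w_{P'}\,\big(e_m(P')+\eta_0\big).
$$

Here $w_{P'}=B\operatorname{Lip}(F)h_{n'}/h_n$ for a stage point $P'$ of step $n'$. Since $n$ is critical, these weights sum to at most a constant $W$. The products of weights over strictly ordered $m$-tuples sum to at most $W^m/m!$. Hence
$$e_J\le \big(\eta_0+O(M^C\varepsilon)\big)e^W+\frac{CW^{J-1}}{(J-1)!}.$$
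Taking $J$ large and $\eta_0$ small proves the claim.

*Step 4: the trigger.* Add to (4) one variable $\hat y$ of level $J+1$, without the summand $\varepsilon\hat y^2/2$. Its velocity is a smooth function of $\mathbf u$ with values in $[0,1]$, equal to $1$ for $\|\mathbf u-\mathbf p\|\le r/4$ and to $0$ for $\|\mathbf u-\mathbf p\|\ge r/2$. By the estimates of Step 2, the result is still a load.

By Step 3, only recent steps change, so (R2) persists. The system (5) is triangular of constant depth, so $\mathbf u(x_{l-1})$ changes by $O(M^C\varepsilon)<r/4$.

In the units of (5), the force on $\hat y$ is thus at least $2/3$ at $x_{l-1}$, and at most $2$ in modulus everywhere. Up to $x_{l-1}$ we have $|\hat y|\le2B\nu=\kappa/2$. So $y=D\varepsilon^{2J+2}\hat y$ gives a trigger of strength at least $\frac23\varepsilon^{2J+2}D/h$. ∎

### 3.4 Amplification by a long step

**Lemma 5.** *Suppose there is a trigger of strength $v$ for a long step $l$. Then there are a number $D'\ge vh_l^2/C$ and a step $l'\ge l$, with $h_{l'}\ge h_l$ and $t_{l'}-t_{l-1}\le 2h_{l'}$, such that one of the following holds.*

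1. *There is a reserve $(l'-1,k',\theta',D')$ with $k'\ge l'$ and $\theta'\le Ch_{l'}$.*
2. *We have $t_N\le t_{l'}+h_{l'}$, and some admissible $f$ satisfies $f(x_N)\ge D'^2/h_{l'}$.*

*Proof.* With $i_*$ from Lemma 2(a), write $h=h_l$, $b_*=b_{i_*}$, and

$$
\beta=\frac{|b_*|}{8B},\qquad K=\frac{8B}{\kappa},\qquad \theta'=\Lambda(K+2)h,\qquad w=\delta vh,\qquad V=\Gamma w .
$$

The remaining constants are chosen in this order: $\epsilon\le\beta/B$ small (in Appendix A), $\eta$ small, $G$ large, $\Gamma$ large, $\delta$ small. Finally $H$ is large, so that $w/v=\delta h$ is as large as we wish.

*The long step.* Take the numbers of Lemma 2(a), and replace $\gamma_{i_*}$ by $\Gamma\operatorname{sign}\gamma_{i_*}$. This changes no $Y_i$. After a preliminary scaling, the other entries have modulus at most $1$.

Carry out step $l$ with the extra force $-w\gamma_i$ on $y$ at stage $i$. If $p_j$ is the force of the trigger at stage $j$, then

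$$
y(X_i)=y(x_{l-1})+whY_i+a_{i1}vh+h\sum_{j\ge2}a_{ij}p_j,\qquad |p_j|\le3v .
$$

When $Y_i=Y_j$, we have exactly $y(X_i)-y(X_j)=(c_i-c_j)vh$. So the $y(X_i)$ are ordered as the $\gamma_i$, with gaps at least $vh/C$, and $|y(X_i)|\ge3\kappa vh$ for $i\ge2$.

Piecewise linear interpolation now gives a convex $\psi(y)\ge0$ that vanishes for $|y|\le\kappa vh$ and has $\psi'(y(X_i))=w\gamma_i$. Its derivative is constant beyond the outermost interpolation points and is $C\Gamma\delta$-Lipschitz. The curvatures of $\psi_0$ and $\psi$ lie in disjoint intervals, so $\psi_0+\psi$ is one term.

Adding $\psi$ leaves the first $l-1$ steps unchanged and realizes the step just described. Replacing $y$ by $-y$ if necessary, we obtain a constant $C_0\ge1$, independent of $\epsilon,\eta,G,\Gamma,\delta$, with

$$
\begin{gathered}
|y(X_i)|\le C_0wh,\qquad |y(x_l)+b_*Vh|\le C_0wh,\\
\psi'=V\ \text{ on }[C_0wh,\infty),\qquad |\psi'|\le w\ \text{ on }(-\infty,0].
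\end{gathered} \tag{6}
$$

*A criterion.* We seek a reserve $(l-1,k',\theta',wh)$ with $\xi=\pm y$ and a threshold $d\ge C_0wh$ fixed before the load. A load is then inactive during the first $l$ steps and exerts a force of at most $w$. By (2), it suffices to arrange that

$$
\xi(x_{k'})\ge3d,\quad\text{and afterwards}\quad|\partial_\xi f|\le\frac{d}{B\Lambda\theta'}\ \text{ as long as }|\xi-\xi(x_{k'})|\le d. \tag{7}
$$

For $y\le0$, the trigger, $\psi$ and the load together exert a force of at most $3w$. This meets the bound in (7) once $d/(wh)$ exceeds a constant.

**Case 1: $b_*>0$.** Take $\xi=-y$, $k'=l$ and $d=\xi(x_l)/3$. Then (7) follows from (6) for large $\Gamma$.

From now on $b_*<0$, so $E=y(x_l)$ lies in $[\frac12|b_*|Vh,\ 2|b_*|Vh]$. By (2), the points of later steps ending by $t_l+\beta h$ have $y\in[E/2,3E/2]$. Let $n>l$ be the first step with $h_n>\epsilon h$ and $t_{n-1}\le t_l+\beta h$, if there is one.

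**Case 2: $h_n>Kh$.** The coordinate $-y$ is a trigger for step $n$, of strength at least $V/2\ge v$. We restart the proof at step $n$. The step length grows by a factor of at least $32$ at each restart. So the restarts end at a step $l'$ with $t_{l'}-t_{l-1}\le2h_{l'}$.

**Case 3: $\epsilon h<h_n\le Kh$.** Choose $\vartheta$, not a node, such that
$$c_+-\tfrac23\le\frac{\vartheta h_n}{\epsilon h}\le c_+-\tfrac13 .$$
A fixed finite set of values of $\vartheta$ suffices for all $h_n$ in this range. Hence the data $\sigma,\ell$ from Lemma 2(b) may be treated as constants. Write $\sigma=\sigma_0+\sigma_1$, where $\sigma_0(y)=0$ for $y<0$ and $\sigma_0(y)=\sigma(\min\{y,G\})$ for $y>0$.

For parameters $|r|\le\epsilon h/10$ and $\zeta\in[0,1]$, put

$$
V'=\frac{E}{t_{n-1}-t_l+\vartheta h_n+r}\in[2V,\ CV/\epsilon],\qquad S=V'h_n\ge\epsilon\Gamma wh .
$$

Raise $\psi'$ linearly on $[C_0wh,2C_0wh]$, and set it equal to $V'\sigma_0(y/S)$ beyond that interval. Then add $\zeta V'\sigma_1(y/S)$ everywhere. The new slopes are $O(1/h)$, so we still have a term. The first $l$ steps are unchanged.

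Every point of steps $l+1,\dots,n-1$ has a time $t\le t_{n-1}+(c_+-1)\epsilon h$. By (2), at such a point
$$y=E-V'(t-t_l)+O(\eta+\Gamma^{-1})V'h\in[\epsilon V'h/6,\ V'h]\subset(2C_0wh,\ GS/4).$$
These steps do not depend on $\zeta$, and they do not activate a load with either threshold chosen below. The same formula shows that $y(x_{n-1})-\vartheta S$ has opposite signs at $r=\pm\epsilon h/10$. Fix $r$ so that $y(x_{n-1})=\vartheta S$.

For $\zeta=1$, step $n$ in units of $S$ is the step of Lemma 2(b), with forces perturbed by $O(1/\Gamma)$. Indeed, the stage points of that step are nonzero, so they avoid the interval $|y|\le2C_0wh$ when $\Gamma$ is large. Thus, for any load, $y(x_n)<-4\ell S$ or $y(x_n)>GS$, according to the alternative in Lemma 2(b). We take $k'=n$ and choose $\zeta$ by continuity, after the load is given.

- In the first alternative, take $\xi=-y$ and $d=\ell S$. If $\zeta=0$ gives $\xi(x_n)\ge3d$, use it. Otherwise some $\zeta$ gives $\xi(x_n)=3d$. In both cases the force within distance $d$ is at most $3w$, so (7) holds for large $\Gamma$.
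- In the second alternative, take $\xi=y$ and $d=GS/4$. For $\zeta=0$ we have $|y(x_n)|\le4BS<3d$. So some $\zeta$ gives $\xi(x_n)=3d$. The force within distance $d$ is at most $3V'=12d/(Gh_n)$, so (7) holds for large $G$.

**Case 4: there is no such $n$.** If $t_N\le t_l+\beta h$, then $f(x_N)\ge\psi(E/2)\ge w^2h$, which is alternative 2. Otherwise step $l$ is followed by steps of length at most $\epsilon h$ and total length more than $\beta h$. Such steps follow a gradient flow closely. In Appendix A we use this to steer $y$ to the negative half-line and obtain (7). ∎

### 3.5 Proof of Theorem 1

(a) Put $T=t_N$. Start from the reserve $(0,0,\Lambda H,1/2)$. Apply Lemma 3 until the index before the target is covered, then apply Lemmas 4 and 5, and repeat.

The process ends with alternative 2 of Lemma 5, or with a reserve for which $N$ is covered. In the latter case, the load $\chi_v(\xi-\xi_0)$ with $v=D/(2B\Lambda\theta)$ gives $f(x_N)\ge D^2/(C\theta)$.

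*The gain.* Our choice of $H$ below ensures that a long step exists. Let $l_1<\dots<l_m$ be the targets to which Lemma 4 is applied, and let $\theta_e$ be the value of $\theta$ used at $l_e$. Then $\theta_1\le Ct_{l_1}$, and $\theta_e\le C(t_{l_e}-t_{l_{e-1}-1})$ for $e\ge2$. Hence $\sum_e\theta_e\le CT$. The final value of $\theta$ is also at most $CT$.

In round $e$, Lemma 3 is used at most $\log_A(\theta_e/H)$ times. So there is a constant $q$, independent of $H$, such that this round multiplies $D$ by at least $C^{-1}H(H/\theta_e)^q$. Enlarge $q$ to account for the last uses of Lemma 3. The arithmetic–geometric mean inequality then gives

$$
f(x_N)\ge\frac1{CH}\Big(\frac HT\Big)^{q}\Big[\frac HC\Big(\frac{mH}{T}\Big)^{q}\Big]^{2m}. \tag{8}
$$

*The choice of $H$.* Let $\mathcal T(H)=\sum_{h_k\ge H}h_k$ and $p=1/(8q)$. Choose $H$ to maximize $H^p\mathcal T(H)$. Since $\mathcal T(T/2N)\ge T/2$, for large $T/N$ we have

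$$
H\ge\frac{T}{CN},\qquad\mathcal T(H)\ge TH^{-p},\qquad\mathcal T(K_1H)\le K_1^{-p}\mathcal T(H)\quad(K_1\ge1).
$$

Let $l_e'$ be the step supplied by Lemma 5 in round $e$. By the definition of the targets, every long step lies in one of the intervals $[t_{l_e-1},\,t_{l_e-1}+Ch_{l_e'}]$. The $l'_e$ are distinct, so

$$
\mathcal T(H)\le C\sum_e h_{l_e'}\le CmK_1H+CK_1^{-p}\,\mathcal T(H).
$$

Taking $K_1$ to be a large constant gives $mH/T\ge H^{-p}/C$. Substituting in (8),
$$f(x_N)\ge C^{-m}m^{-q}H^{7m/4-9/8}\ge H^{1/2}$$
for large $H$. Since $H\ge T/(CN)$, this proves (a).

(b) By (a), there is a constant $C_3$ such that each index $k$ with $t_k>C_3N$ has an admissible $f_k$ with $f_k(x_k)\ge1$. For the remaining indices we use a Huber function, as in [10]. With $v=1/(2+2BC_3N)$ and $x_0=1$, estimate (2) gives $x_k\ge1/2$, so $\chi_v(x_k)\ge v/4$.

Replacing an instance $(f,x_0)$ by $(\rho^2f(\cdot/\rho),\rho x_0)$ preserves $L$ and multiplies all errors by $\rho^2$. Take the direct sum of the Huber instance with $\rho^2=1/2$ and all the $f_k$ with $\rho^2=1/(2N)$. The method acts on the summands separately, so every iterate has error at least $1/(CN)$. ∎

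## 4 Examples

### 4.1 Methods with nonnegative weights

If all $b_i\ge0$, the constant step $1/(3BL)$ gives error $O(LR^2/N)$ (Appendix B). So for every such method other than Euler, the best worst-case error over all schedules is $\Theta(LR^2/N)$. This includes the midpoint rule, Kutta's third-order method and the classical fourth-order method. For these methods the essential rate has exactly the right order, and an optimally scheduled Euler method is polynomially faster.

### 4.2 Methods with negative coefficients

Theorem 1 also covers the Fehlberg and Dormand–Prince formulas, which have negative weights. It covers methods with nodes outside $[0,1]$, such as
$$x_k=x_{k-1}-h_k\nabla f\big(x_{k-1}+\rho h_k\nabla f(x_{k-1})\big)$$
with fixed $\rho>0$ or $\rho<-1$. Within this family, acceleration by step sizes is possible at $\rho=0$ and at no other real $\rho$.

### 4.3 Gradient descent in blocks

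Fix nonzero numbers $b_1,\dots,b_s$ with sum $1$ and $s\ge2$. Gradient descent with steps $b_1h_k,\dots,b_sh_k$ in its $k$th block is a reduced method, with $a_{ij}=b_j$ for $j<i$. So no choice of the factors $h_k>0$ beats $1/N$ at the ends of the blocks. In particular, acceleration of gradient descent disappears if every step size must be used twice in a row.

## 5 Discussion

### 5.1 Possibility of faster rates on quadratic functions

Theorem 1 cannot be deduced from linear stability analysis, even when that analysis is applied to the whole product of steps.

**Proposition 6.** *For every explicit Runge–Kutta method there are $a\in(0,1)$ and $\eta>0$ such that the steps $h_k=\eta(N/k)^{1/a}/L$ give error $O(LR^2N^{-1/a})$ on convex quadratic instances.*

The proof, in Appendix B, adapts the power-law step sizes that Wu, Zheng, Cai and Luo [11] introduced for the extragradient method on bilinear problems.

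### 5.2 Possibility of faster rates outside the present setting

We have let time-rescaling act on the grid. One can instead sample $\dot\alpha$ separately at each stage, but this changes the tableau. For example, if $\dot\alpha$ vanishes at the grid points, the midpoint rule becomes the Euler method.

The dimension of our instances grows with the schedule, and our constants are far from optimal. The theorem does not address a fixed dimension, steps chosen from observed gradients, multistep methods, or strongly convex objectives. For methods with negative weights, we have not proved a matching upper bound.

## 6 Conclusions

Among explicit Runge–Kutta methods, a predetermined time grid can beat the essential convergence rate of the gradient flow on smooth convex functions if and only if the method reduces to the Euler method. For all other methods, the order of that rate is a lower bound, whether or not the steps are linearly stable.

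## Appendix A. Steering with short steps

We complete Case 4 of Lemma 5. Let $k'$ be the first index with $t_{k'}>t_l+\beta h$. Steps $l+1,\dots,k'$ have length at most $\epsilon h$. We take $\xi=-y$ and $d=E/100$.

Introduce a new coordinate $z$ and put $p=(y,z)/E$. For small $\varrho>0$, let $\varsigma(u)=\min\{u_+/\varrho,1\}$. Let $U\ge0$ be the convex function with $U(0)=0$ and

$$
\nabla U(p)=100\,\varsigma(p_1-p_2-\varrho)\binom{1}{-1}+10\,\varsigma(2p_1+p_2-\varrho)\binom21+\varsigma\big(p_2-\tfrac1{10}\big)\binom01 .
$$

Add the term $E^2U(p)/(\mu h)$, where $\mu\le\beta$ is a small constant. It is $2$-smooth for large $H$. By (6), it vanishes at all stage points of the first $l$ steps for large $\Gamma$.

**The path.** In time units of $\mu h$, each short step has the form
$$p\mapsto p+\hat h\,(-\nabla U(p)+e),\qquad \hat h\le\epsilon/\mu,\qquad \|e\|\le C\mu+C\hat h/\varrho .$$
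The first error comes from the other forces on $y$, which total at most $2V$. The second comes from the variation of $\nabla U$ among the stages. Here $C$ does not depend on $\mu$, $\varrho$ or $\epsilon$.

As $\varrho,\hat h,e\to0$, the path from $(1,0)$ tends to the following polygon, of duration less than $1/10$.

| Velocity | Ends on the line | End point (rounded) |
|---|---|---|
| $(-120,90)$ | $p_2=1/10$ | $(0.867,\ 0.100)$ |
| $(-120,89)$ | $p_1=p_2$ | $(0.426,\ 0.426)$ |
| $(-20,-11)$ | $2p_1+p_2=0$ | $(-0.075,\ 0.151)$ |
| $(0,-1)$ | $p_2=1/10$ | $(-0.075,\ 0.100)$ |

Indeed, at each of the first three lines, the velocities on both sides cross it in the same direction. So each transition layer is crossed in time $O(\varrho+\hat h)$ and is not re-entered along the next segment.

Fix $\mu$ and $\varrho_0$ small. If $\varrho\le\varrho_0$ and $\epsilon/(\mu\varrho)$ is small, then by time $t_l+\beta h/2$ an iterate satisfies
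$$p_1\in[-0.078,-0.072],\qquad 0\le p_2-\tfrac1{10}\le\varrho.$$

**Staying there.** While $p_1\le-0.06$ and $|p_2-1/10|\le2\varrho$, only the third part of $U$ is active. The variable $u=p_2-1/10$ is then integrated on its own, with the field $-\lambda\min\{u_+,\varrho\}$, where $\lambda=1/(\varrho\mu h)$. Consider a step $m$ that starts with $|u|\le\varrho$.

- If $u\le0$, nothing moves.
- If $u>0$ and $\lambda h_m\le1/(4B^2)$, the step multiplies $u$ by a factor in $[0,1-\lambda h_m/2]$. Its stage values are at most $2u$ in modulus.
- In every case, the values at all points of the step are at most $(1+B\lambda h_m)^s|u|$ in modulus.

The remaining short steps thus give $|u(x_{k'})|\le\varrho e^{-\lambda\beta h/4}$. We now choose $\varrho$ so that the steps contained in $[t_{k'},t_{k'}+\Lambda\theta']$ cannot undo this contraction.

Take a constant $K_2\ge1$ such that
$$s\log(1+Bx)\le \frac{\beta h}{8\Lambda\theta'}\,x\qquad(x\ge K_2).$$
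Consider the values $\varrho=\varrho_0(4B^2K_2)^{-i}$ for $1\le i\le\lceil8sB\Lambda\theta'/(\beta h)\rceil$. The corresponding sets of steps with $1/(4B^2)<\lambda h_m\le K_2$ are disjoint. So one of them has total length at most $\beta h/(8sB)$ in this time interval. For that $\varrho$,

$$
\sum_{\lambda h_m>1/(4B^2)}s\log(1+B\lambda h_m)\le\frac{\lambda\beta h}{8}+\frac{\lambda\beta h}{8}.
$$

The list of candidates for $\varrho$ depends only on the tableau. We fix $\epsilon$ small enough for all of them.

By induction over the points, $|u|\le2\varrho$ holds until time $t_{k'}+\Lambda\theta'$. Meanwhile $y$ feels a force of at most $3w$, so $p_1$ moves by only $O(1/\Gamma)$ and stays below $-0.07$. This proves (7). ∎

## Appendix B. Upper bounds

**Nonnegative weights.** Let $h=1/(3BL)$ and $g_i=\nabla f(X_i)$. Smoothness gives $\|g_i-g_1\|\le\|g_1\|/2$, and hence
$$f(x_k)\le f(x_{k-1})-h\|g_1\|^2/8.$$
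Convexity and smoothness give
$$\langle g_i,x_{k-1}-x^\star\rangle\ge f(x_{k-1})-f^\star-\tfrac L2\|X_i-x_{k-1}\|^2.$$
Averaging with the weights $b_i\ge0$, we obtain
$$\|x_k-x^\star\|^2\le\|x_{k-1}-x^\star\|^2-2h\big(f(x_{k-1})-f^\star\big)+Ch\big(f(x_{k-1})-f(x_k)\big).$$
Summing over $k$ yields $2hN(f(x_N)-f^\star)\le CR^2$.

**Proof of Proposition 6.** Let $\Pi$ be the stability polynomial, and put $\phi(u)=\max\{\log|\Pi(-u)|,-1\}$. Then $\phi(u)=-u+O(u^2)$ near $0$, and the total variation of $\phi$ on $[0,x]$ is $O(\log(2+x))$. Hence $\int_0^\infty\phi(u)u^{-a-1}du<0$ for $a<1$ close to $1$.

For an eigenvalue $\lambda\in[0,L]$, put $x=\lambda h_1$. Comparing the sum with an integral gives

$$
\log\prod_{k=1}^N|\Pi(-\lambda h_k)|\le ax^a\int_{\eta\lambda/L}^{x}\phi(u)u^{-a-1}du+C\log(2+x)\le C-\frac{x^a}{C},
$$

provided $\eta$ is small. Therefore
$$f(x_N)-f^\star\le \frac{CR^2}{h_1}\sup_{x\ge0}xe^{-2x^a/C}=O(LR^2N^{-1/a}).\qquad∎$$
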